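# Safe Learning from a Single Inequality: *a short proof of Grünwald's oracle bound*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald (2011) bounded the excess log-loss of any estimator in a possibly wrong model by its redundancy plus an empirical measure of the model's lack of convexity. We derive this oracle bound by applying one elementary deviation inequality twice. The proof is self-contained and needs no Rényi divergences, Hellinger distances or optimal mixture weights. It also gives a stronger statement. If likelihood ratios are bounded by $V$ and the learning rate is $\eta$, the leading constant $2+2\eta\log V$ becomes $3/2$, and the weight of the convexity term falls from $1+4V^{2\eta}(1+\eta\log V)$ to $5+8\eta\log V$.

## 1. Introduction

**Learning with Wrong Models.** Two-part MDL and Bayesian MAP estimators trade likelihood against prior mass. Under misspecification, they may converge only if the likelihood is tempered by a small enough learning rate $\eta$, and how small depends on the unknown distribution. Grünwald (2011), henceforth G11, proposed to choose $\eta$ by checking how much the likelihood of the estimate rises when it is mixed with a second element of the model. The main theorem of G11 is the oracle bound that justifies this *safe estimator*: an estimate with small redundancy, which gains little from mixing, has small excess risk.

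**The Role of the Mixture.** The proof in G11 follows the mixture whose weight is optimal under the true distribution. It passes from Kullback–Leibler to Rényi divergences and then has to control Rényi divergences that may be negative. This takes eight auxiliary results (Propositions 8, 10, 11, 12 and 15 and Lemmas 9, 13 and 14), one of which rests on a further comparison between Kullback–Leibler and Hellinger distances.

We fix the mixture weight in advance. The log-likelihood of a mixture exceeds the weighted average of the log-likelihoods of its components. This gap dominates a multiple of the sum of the squared log-likelihood ratios, and therefore bounds the deviation of the log-likelihood ratio from its mean, *in both directions*. One direction compares the estimate with the best density of no greater description length. The other compares that density with the best approximation in the whole model. The oracle bound is the sum of the two comparisons.

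**Overview of Results.** Section 2 gives the definitions. Section 3 states the oracle bound (Theorem 1) and deduces it from a sharper, explicit version (Theorem 2). The proof of that version consists of Lemma 5 and Section 5.1. For completeness, Section 4 states the companion results of G11 that turn the oracle bound into a convergence guarantee, and Section 5.2 proves them. They play no part in the proof of the oracle bound.

**Related Work.** We know of no proof of the oracle bound other than the original; Grünwald (2012) analyzes a different, sequential method for choosing $\eta$. From G11 we keep the intermediate comparison density and the union bound over description lengths. The normalization in Step 2 of our proof is borrowed from the argument of Barron and Li (Li, 1999) given in the appendix of G11.

Both ingredients of Lemma 5 have precedents. The inequality $\log(1+z)\ge z-z^2$ underlies the second-order bounds of Cesa-Bianchi et al. (2007). Deviation bounds with observed squares in place of variances appear in Fan et al. (2015) and Mhammedi et al. (2019). Using the curvature of the loss to pay for such squares is the idea behind the star algorithm and its analyses (Audibert, 2007; Liang et al., 2015; Vijaykumar, 2021). Closest to our argument are van der Hoeven et al. (2023), who bound the risk of averaged online predictors. Their Lemma 1, which they also credit to Saad and Blanchard, is a midpoint version of our inequality (8). Finally, Step 2 yields a bound of a type well known under the central condition (van Erven et al., 2015; Grünwald and Mehta, 2020). Our contribution is to reduce the entire oracle bound to one two-sided inequality. We assume no result from these papers.

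## 2. The Setting and the Safe Estimator

**Preliminaries.** The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $Z\sim P^*$, and $E^*$ denotes expectation. The model $\mathcal P$ is a countable set of possibly defective conditional densities, with prior mass function $w$. We write $p(Z)$ for $p(Y\mid X)$ and $p(Z^n)$ for $\prod_i p(Z_i)$. Logarithms are natural. Put

$$L(p)=-\log w(p),\qquad \mathcal P_k=\{p\in\mathcal P: L(p)\le k\}\quad(k=0,1,2,\dots).$$

The set $\mathcal P_k$ has at most $e^k$ elements. The generalized Kullback–Leibler divergence and the observed log-likelihood ratio are

$$D^*(p'\|p)=E^*\log\frac{p'(Z)}{p(Z)},\qquad \hat D(p'\|p)=\log\frac{p'(Z^n)}{p(Z^n)}.$$

Both telescope: $D^*(p''\|p)=D^*(p''\|p')+D^*(p'\|p)$, and likewise for $\hat D$.

**Conditions.** As in G11, $q$ is a best approximation to the truth in the information closure of $\mathcal P$; it need not belong to $\mathcal P$. We use only the following consequences of the assumptions made there. All densities in $\mathcal P\cup\{q\}$ are almost surely positive at $Z$, and for some $1<V<\infty$,

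$$\frac{p(Z)}{p'(Z)}\le V\ \text{ a.s. for all }p,p'\in\mathcal P\cup\{q\},\qquad D^*(q\|p)\ge0\ \text{ for all }p\in\mathcal P.\tag{1}$$

**Mixing and Convexity Lack.** For $0<\eta\le1$, define

$$\mathrm{SUPMIX}_\eta(p)=\sup_{p'\in\mathcal P_{\lceil L(p)\rceil},\ \lambda\in[0,1]}\ \prod_{i=1}^n\bigl((1-\lambda)p(Z_i)^\eta+\lambda p'(Z_i)^\eta\bigr),$$

$$\Gamma_\eta(p)=\frac1\eta\left(\log\frac{\mathrm{SUPMIX}_\eta(p)}{p(Z^n)^\eta}+2L(p)\right).\tag{2}$$

The choice $\lambda=0$ shows that $\Gamma_\eta(p)\ge0$. With $C_\eta=2+2\eta\log V$ and $c_\eta=1+2C_\eta V^{2\eta}$, the convexity lack and the redundancy of G11 are

$$\text{CONV-LACK}(\eta,p)=c_\eta\Gamma_\eta(p),\qquad \mathrm{RED}(2/\eta,p)=\hat D(q\|p)+\frac2\eta L(p).$$

**Safe Estimation.** The two-part estimator $\ddot p_\kappa$ minimizes $\kappa L(p)-\log p(Z^n)$ over $\mathcal P$. Let $\kappa_{\max}=\lceil\sqrt n/(2\log V)\rceil$ and

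$$\Phi(\eta,p)=\mathrm{RED}(2/\eta,p)+\text{CONV-LACK}(\eta,p).$$

The safe estimator is $\breve p_{\rm SAFE}=\ddot p_{2/\hat\eta}$, where $\hat\eta$ minimizes $\Phi(\eta,\ddot p_{2/\eta})$ over $\eta\in\{1,1/2,\dots,1/\kappa_{\max}\}$. The unknown $q$ contributes only an additive term that does not affect this minimization.

G11 also assumes that $L(\ddot p_2)\le nL_{\max}$ for a fixed positive integer $L_{\max}$. We need this only in Corollary 4. Elsewhere $L_{\max}$ merely fixes the grid

$$\mathcal G=\{1,1/2,\dots,1/\kappa_{\max}\}\times\{0,1,\dots,nL_{\max}\}.$$

## 3. Generalization Bounds

**Preliminaries.** For $u\ge0$, the critical exponent $\eta_{\rm CRIT}(u)$ is the supremum of those $\eta\le1$ for which

$$E^*\bigl[(p(Z)/q(Z))^\eta\bigr]\le e^{u/n}\quad\text{for all }p\in\mathcal P.\tag{3}$$

The left side is continuous and convex in $\eta$, and equals $1$ at $\eta=0$. So (3) holds for every $\eta\in[0,\eta_{\rm CRIT}(u)]$. We abbreviate

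$$\eta'=\min\{\eta,\eta_{\rm CRIT}(u)\}.$$

The bounds below are vacuous when $\eta'=0$ or $w(p)=0$, and we leave these cases aside. A statement holds *WHP* if, for each $K\ge0$, it has probability at least $1-e^{-K}$. As in G11, constants in $O(\cdot)$ may depend on $V$ and $L_{\max}$.

**Theorem 1 (Oracle Bound; G11, Theorem 1).** *Assume (1), and let $\breve p$ be any estimator with values in $\mathcal P$. WHP, simultaneously for all $(\eta,u)\in\mathcal G$,*

$$D^*(q\|\breve p)\le\frac{C_\eta}{n}\left(\mathrm{RED}(2/\eta,\breve p)+\text{CONV-LACK}(\eta,\breve p)+\frac u{\eta'}+R\right),\tag{4}$$

*where $R=O\bigl((K+\log n+\log(2+\lceil L(\breve p)\rceil))/\eta'\bigr)$.*

We prove it in the following stronger form.

**Theorem 2 (Explicit Oracle Bound).** *Assume (1), and put*

$$a_\eta=5+8\eta\log V,\qquad t_k=K+\log(5|\mathcal G|)+2\log(2+k).$$

*WHP, simultaneously for all $(\eta,u)\in\mathcal G$ and all $p\in\mathcal P$, with $k=\lceil L(p)\rceil$,*

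$$\frac{2n}{3}D^*(q\|p)\le\hat D(q\|p)+a_\eta\Gamma_\eta(p)+\frac{u}{3\eta'}+\frac{3a_\eta t_k}{\eta'}.\tag{5}$$

To obtain Theorem 1, take $p=\breve p$ and compare terms. Since $D^*(q\|p)\ge0$ and $C_\eta\ge2$, the left side of (5) is at least $nD^*(q\|p)/C_\eta$. On the right, $\hat D(q\|p)\le\mathrm{RED}(2/\eta,p)$, $\Gamma_\eta(p)\ge0$, and

$$a_\eta=1+4(1+2\eta\log V)\le1+4V^{2\eta}\le c_\eta.$$

Thus (4) holds with $R=3a_\eta t_k/\eta'$, which has the stated order because $|\mathcal G|=O(n^{3/2})$.

## 4. What the Bound Gives for the Safe Estimator

At or below the critical exponent, the redundancy controls the convexity lack.

**Theorem 3.** *Assume (1), fix $u\ge0$ and $0<\eta\le\eta_{\rm CRIT}(u)$, and put $r=(3u+3K+\log(n+1)+4)/\eta$. WHP, for all $p\in\mathcal P$,*

$$\Gamma_\eta(p)\le3\,\mathrm{RED}(2/\eta,p)+r.\tag{6}$$

Multiplying (6) by $c_\eta$ gives Theorem 3 of G11. Together with the oracle bound it yields the following guarantee, which corresponds to display (18) of G11, the source of the convergence rates given there.

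**Corollary 4.** *In the setting of Theorem 3, suppose also that $(\eta,u)\in\mathcal G$ and $L(\ddot p_2)\le nL_{\max}$. There is a constant $C$, depending only on $V$ and $L_{\max}$, such that WHP*

$$D^*(q\|\breve p_{\rm SAFE})\le\frac Cn\bigl(\mathrm{RED}(2/\eta,\ddot p_{2/\eta})+r\bigr).$$

*The same holds if the safe estimator is defined with $a_\eta$ in place of $c_\eta$.*

## 5. The Proofs

**A Preliminary Result.** In the next lemma, think of $\xi$ as a log-likelihood ratio of two densities. Then $G$ is the log-likelihood gained by mixing a fraction $\lambda$ of the numerator density into the denominator density.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random variable $\xi$ with $|\xi|\le B$. Put $a=5+4B$, $\lambda=1/a$, and*

$$S=\sum_{i=1}^n\xi_i,\qquad G=\sum_{i=1}^n\log\bigl(1-\lambda+\lambda e^{\xi_i}\bigr).$$

*For each $t\ge0$, with probability at least $1-2e^{-t}$,*

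$$2\,|S-E^*S|\le a(G+2t)-S.\tag{7}$$

**Proof.** Let $h(x)=\log(1-\lambda+\lambda e^x)-\lambda x$. Then $h(0)=0$, and

$$h'(x)=\frac{\lambda(1-\lambda)(e^x-1)}{1-\lambda+\lambda e^x}$$

has the sign of $x$. The denominator is at most $\max\{1,e^x\}$, and $e^{|x|}\ge1+|x|$. So for $|x|\le B$,

$$|h'(x)|\ge\lambda(1-\lambda)(1-e^{-|x|})\ge\frac{\lambda(1-\lambda)|x|}{1+B}=4\lambda^2|x|.$$

Integrating gives $h(x)\ge2\lambda^2x^2$ on $[-B,B]$, and hence

$$2\lambda^2\sum_i\xi_i^2\le G-\lambda S.\tag{8}$$

Next, $e^{z-z^2}\le1+z$ for $z\ge-1/2$, because $\log(1+z)-z+z^2$ vanishes at $0$ and has derivative $z(1+2z)/(1+z)$. Since $|\lambda\xi|\le1/4$, for either choice of sign we get

$$E^*e^{\pm\lambda\xi-\lambda^2\xi^2}\le1\pm\lambda E^*\xi\le e^{\pm\lambda E^*\xi}.$$

By independence, both variables $\exp\bigl(\pm\lambda(S-E^*S)-\lambda^2\sum_i\xi_i^2\bigr)$ have mean at most $1$. By Markov's inequality, with probability at least $1-2e^{-t}$,

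$$\lambda|S-E^*S|\le\lambda^2\sum_i\xi_i^2+t.$$

Substitute (8) and multiply by $2a$. ∎

### 5.1. Proof of the Main Result

**Proof of Theorem 2.** For each $k$ with $\mathcal P_k\ne\emptyset$, let $q_k$ minimize $D^*(q\|\cdot)$ over the finite set $\mathcal P_k$. It does not depend on the data, and $D^*(q_k\|p)\ge0$ for all $p\in\mathcal P_k$. Fix $(\eta,u)\in\mathcal G$. We apply Lemma 5 twice, both times with $B=2\eta\log V$, so that $a=a_\eta$.

*Step 1: comparing $p$ with $q_k$.* Fix $p$ and let $k=\lceil L(p)\rceil$. Take

$$\xi=\eta\log\frac{q_k(Z)}{p(Z)},\qquad t=L(p)+t_k.$$

Then $S=\eta\hat D(q_k\|p)$. Since $q_k$ is a candidate in the supremum defining $\mathrm{SUPMIX}_\eta(p)$, definition (2) gives $G+2L(p)\le\eta\Gamma_\eta(p)$. One side of (7) reads $2E^*S\le S+a(G+2t)$. Dividing by $\eta$, we find that, except with probability $2w(p)e^{-t_k}$,

$$2nD^*(q_k\|p)\le\hat D(q_k\|p)+a\Gamma_\eta(p)+\frac{2at_k}{\eta}.\tag{9}$$

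*Step 2: comparing $q_k$ with $q$.* Fix $k$, and let $s=\log E^*[(q_k(Z)/q(Z))^{\eta'}]$. We have $|s|\le\eta\log V$ by (1), and $ns\le u$ by (3). Take

$$\xi=\eta'\log\frac{q_k(Z)}{q(Z)}-s,\qquad t=t_k.$$

Then $|\xi|\le B$ and $-S=\eta'\hat D(q\|q_k)+ns$. Since $E^*e^\xi=1$, we also have $E^*e^G=1$, so $G\le t_k$ except with probability $e^{-t_k}$. The other side of (7) then gives $-2E^*S\le-3S+3at_k$, that is,

$$2n\eta'D^*(q\|q_k)\le3\eta'\hat D(q\|q_k)+ns+3at_k.$$

Hence, except with probability $3e^{-t_k}$,

$$\frac{2n}3D^*(q\|q_k)\le\hat D(q\|q_k)+\frac u{3\eta'}+\frac{at_k}{\eta'}.\tag{10}$$

*Step 3: adding up.* By the union bound and $\sum_pw(p)\le1$, the probability that (9) or (10) fails for some $p$, $k$ and $(\eta,u)$ is at most

$$|\mathcal G|\,(2+3)\sum_{k\ge0}e^{-t_k}=e^{-K}\sum_{k\ge0}(2+k)^{-2}\le e^{-K}.$$

Suppose none fails. Because $D^*(q_k\|p)\ge0$, we may lower the factor $2n$ in (9) to $2n/3$. Adding (10), telescoping, and using $\eta'\le\eta$ gives (5). ∎

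This completes the proof of Theorems 1 and 2.

### 5.2. Proofs of the Companion Results

**Proof of Theorem 3.** For $p,p'\in\mathcal P$ and $\lambda\in[0,1]$, let

$$F_{p,p'}(\lambda)=\prod_{i=1}^n\frac{(1-\lambda)p(Z_i)^\eta+\lambda p'(Z_i)^\eta}{q(Z_i)^\eta}.$$

By (3), $E^*F_{p,p'}(\lambda)\le e^u$. The product is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$, $0\le j\le n$, and the $j$th of these is largest at $j/n$. So, as in the method of types, $\sup_\lambda F_{p,p'}(\lambda)\le\sum_{j=0}^nF_{p,p'}(j/n)$, which has mean at most $(n+1)e^u$.

Let $t=K+\log2$. Apply Markov's inequality to $\sum_{p,p'}w(p)w(p')\sup_\lambda F_{p,p'}(\lambda)$ and to $\sum_pw(p)F_{p,p}(0)$. Every candidate $p'$ in $\mathrm{SUPMIX}_\eta(p)$ has $L(p')\le L(p)+1$. Therefore, WHP, for all $p$,

$$\log\frac{\mathrm{SUPMIX}_\eta(p)}{q(Z^n)^\eta}\le2L(p)+1+\log(n+1)+u+t,\qquad-\eta\hat D(q\|p)\le L(p)+u+t.$$

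The left side of the first inequality equals $\eta\Gamma_\eta(p)-\eta\,\mathrm{RED}(2/\eta,p)$. The second inequality says that $L(p)\le\eta\,\mathrm{RED}(2/\eta,p)+u+t$. Substituting the second into the first and using $1+3\log2\le4$ gives (6). ∎

**Proof of Corollary 4.** Work on the event that Theorems 1 and 3 both hold with $K+\log2$ in place of $K$. This change at most doubles $r$, so $0\le\Gamma_\eta(p)\le3\,\mathrm{RED}(2/\eta,p)+2r$ for all $p$. Consequently $\rho:=\mathrm{RED}(2/\eta,\ddot p_{2/\eta})+r\ge r/3$, and

$$\Phi(\eta,p)\le(1+3c_\eta)\bigl(\mathrm{RED}(2/\eta,p)+r\bigr)\quad\text{for all }p.\tag{11}$$

Write $\breve p=\breve p_{\rm SAFE}$. By the definition of $\hat\eta$ and (11), $\Phi(\hat\eta,\breve p)\le(1+3c_\eta)\rho$. If $\hat\eta<\eta$, then $\mathrm{RED}(2/\eta,\breve p)\le\Phi(\hat\eta,\breve p)$, and (11) gives $\Phi(\eta,\breve p)\le O(\rho)$. In either case, $\Phi(\tilde\eta,\breve p)\le O(\rho)$ for $\tilde\eta=\max\{\eta,\hat\eta\}$.

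Now apply (4) at $(\tilde\eta,u)$, noting that $\min\{\tilde\eta,\eta_{\rm CRIT}(u)\}\ge\eta$. For $\kappa>2$, adding the optimality inequalities of $\ddot p_\kappa$ and $\ddot p_2$ shows that $L(\ddot p_\kappa)\le L(\ddot p_2)$. So $L(\breve p)\le nL_{\max}$, and the last two terms in (4) are $O(r)$, hence $O(\rho)$. This proves the claim. By Theorem 2, (4) remains true with $a_\eta$ in place of $c_\eta$, so the same argument covers that variant. ∎

## 6. Discussion and Future Work

G11 points out that the dependence of the convexity lack on $V$ may make the safe estimator impractical. The factor $V^{2\eta}$ enters there through a comparison of second derivatives at two mixture weights. With a fixed weight no such comparison is needed, and a penalty coefficient that is logarithmic in $V$ suffices. Step 1 also shows that Theorem 2 remains valid if the supremum over $\lambda$ in $\mathrm{SUPMIX}$ is replaced by the single value $\lambda=1/a_\eta$.

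Like the original, our argument requires $V$ to be finite, and the estimator requires it to be known. In the proof of Theorem 2, boundedness matters only through Lemma 5 and the finiteness of the expectations involved. A version of that lemma under moment conditions would therefore be the natural route to unbounded losses. We have not treated the separate empirical bound that G11 states without proof as its Theorem 2.

## References

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*, 2007.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1507.02592.

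X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

P. Grünwald. Safe learning: bridging the gap between Bayes, MDL and statistical learning theory via empirical convexity. In *Proceedings of the 24th Annual Conference on Learning Theory*, JMLR W&CP 19, pages 397–419, 2011.

P. Grünwald. The safe Bayesian: learning the learning rate via the mixability gap. In *Proceedings of the 23rd Conference on Algorithmic Learning Theory*, 2012.

P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020. arXiv:1605.00252.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

J.Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

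T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1905.13367.

S. Vijaykumar. Localization, convexity, and star aggregation. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2105.08866.
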